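# Four Classes of Activation Functions for Restricted Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how the activation function of a Restricted Boltzmann Machine (RBM) determines which distributions over $N$ binary variables it can represent with polynomially many hidden nodes. We consider hidden priors whose cumulant generating function $K$ is finite on an interval, under a tail condition that holds whenever the prior is non-negative, is symmetric, or has all exponential moments. These priors fall into four classes.

Gaussian priors give pairwise models, as is known. Gamma-like priors, which include the Gamma, Laplace and geometric distributions, are universal but need exponentially many nodes for a pure $N$-body interaction, whatever their weights. If $K$ is not quadratic but stays at bounded distance from a polynomial, every function of an integer linear form of $\ell_1$-norm $R$ is represented exactly, with a number of nodes polynomial in $R$ and linear in its amplitude. For all remaining priors, $2NR$ nodes suffice at any amplitude.

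Each prior in the last two classes therefore simulates, with polynomially many nodes, any RBM whose size, weights and mean hidden activities are polynomially bounded. When $K$ grows polynomially, this simulation can also keep its parameters polynomially bounded. Each prior in the last class, including the Step, ReLU and Exponential ones, simulates in total variation Step and ReLU machines with arbitrary real weights, with polynomial overhead in the number of nodes.

## 1 Introduction

Much of the theory of neural networks was developed for one convenient type of neuron at a time, and it is important to know which of its conclusions depend on that choice. For feedforward networks with one hidden layer there is a classical answer at the level of universality: a continuous activation function gives a universal approximator exactly when it is not a polynomial (Leshno et al., 1993). Here we study the corresponding question for the Restricted Boltzmann Machine (RBM), at the finer level of the number of hidden nodes required.

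The RBM (Smolensky, 1986) couples a visible layer to a layer of conditionally independent hidden nodes. The hidden nodes were originally binary, but rectified linear nodes (Nair and Hinton, 2010), Poisson nodes (Gehler et al., 2006) and general exponential families (Welling et al., 2005) are also used. Bulso and Roudi (2021) put these machines on a common footing by writing the interactions among visible nodes in terms of the cumulant generating function of the hidden prior. From a theorem of Marcinkiewicz (1939) they deduced a dichotomy: a Gaussian prior gives only pairwise interactions, and any other prior gives interactions of every order.

This dichotomy does not say whether a machine of reasonable size can control those interactions. Binary RBMs are universal approximators (Le Roux and Bengio, 2008), and polynomially many binary nodes capture any distribution that depends only on the number of active visible nodes (Martens et al., 2013). The constructions behind these results use the particular shape of the binary node. The general case is also harder than for feedforward networks, because an RBM has no output weights. Each node adds a convex function of its input to the log-probability, and this term can be neither subtracted nor rescaled. How to choose the activation function systematically is listed as an open problem by di Sarra et al. (2025).

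In this paper we determine which activation functions are efficient, subject to one condition on the tails of the prior. Section 2 defines four classes of priors and states the classification. Section 3 proves it, giving exact constructions for two of the classes and an exponential lower bound for a third. Section 4 shows that the efficient activation functions can simulate any RBM with polynomially bounded weights and mean activities. It also shows that those of the last class can simulate Step and ReLU machines in total variation with no bound on the weights. Sections 5 and 6 summarise the results and relate them to earlier work.

## 2 Hidden priors and the cost of an interaction model

Let $v\in\{0,1\}^N$ be the state of the visible layer. The hidden nodes $z_1,\dots,z_M$ share a potential $U$, up to individual biases. We describe it by the prior $\rho\propto e^{-U}$, which may be any probability measure on $\mathbb R$ other than a point mass. The joint distribution is proportional to
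$$
\exp\Big[b\cdot v+\sum_\mu z_\mu(w_\mu\cdot v+c_\mu)\Big]\prod_\mu\rho(dz_\mu).
$$
With $K(t)=\log\int e^{tz}\rho(dz)$, the visible marginal is
$$
P(v)\propto\exp\Big[b\cdot v+\sum_{\mu=1}^M K(w_\mu\cdot v+c_\mu)\Big]. \tag{1}
$$

Let $D$ be the interior of the interval on which $K$ is finite. We assume that $D$ is not empty and require all inputs $w_\mu\cdot v+c_\mu$ to lie in $D$. On $D$ the function $K$ is analytic and strictly convex, and $K'(t)$ is the mean activity of a hidden node with input $t$. By Marcinkiewicz's theorem, $K$ is a polynomial only if $\rho$ is Gaussian.

We use the word *node* also for a term $K(w\cdot v+c)$. A function $f:\{0,1\}^N\to\mathbb R$ *costs at most $M$ nodes* if it equals an affine function plus a sum of at most $M$ nodes. This says that the distribution proportional to $e^f$ has exactly the form (1). The cost of a sum is at most the sum of the costs.

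We say that $f$ has *height $R$*, for an integer $R\ge1$, if
$$
f(v)=g(a\cdot v),\qquad a\in\mathbb Z^N,\quad \|a\|_1\le R,
$$
for some function $g$. Symmetric functions have height $N$. We write $\|f\|=\max_v|f(v)|$ for the amplitude of $f$.

In terms of the spins $\sigma_i=1-2v_i$ and the parity $\chi=\sigma_1\cdots\sigma_N$, our test distributions are
$$
P_\theta(v)=2^{-N}\big(1+\theta\chi(v)\big),\qquad 0\le\theta\le1 .
$$
Thus $P_0$ is uniform, and $P_{\tanh\beta}\propto e^{\beta\chi}$ is the pure $N$-body spin model. We write $\mathrm{KL}$ for the Kullback–Leibler divergence and $\mathrm{TV}(P,Q)=\frac12\sum_v|P(v)-Q(v)|$.

### 2.1 The four classes

The classification applies to priors satisfying the following condition.

> **(H)** If $D$ is a half-line, then $K(t)=o(t^2)$ at its infinite end.

The condition is empty when $D=\mathbb R$ or $D$ is bounded, so it holds for symmetric priors. It also holds for non-negative priors, for which $K(t)=O(|t|)$ as $t\to-\infty$.

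Let $r(t)$ be the distance from $t$ to $\mathbb R\setminus D$, with $r=\infty$ if $D=\mathbb R$. We divide the priors satisfying (H) as follows. The examples are checked in the Appendix.

| Class | Definition | Examples |
|---|---|---|
| Gaussian | $K$ is quadratic | Linear |
| Gamma-like | $D\ne\mathbb R$ and $r^2K''$ is bounded on $D$ | Gamma, Laplace, geometric |
| Almost polynomial | $D=\mathbb R$, $K$ is not quadratic, and $K-\pi$ is bounded for a polynomial $\pi$ | mixture of two centred Gaussians with different variances |
| Generic | all others | Step, ReLU, Exponential (Poisson), inverse Gaussian |

The Gaussian class represents exactly the pairwise models (Barra et al., 2012; Bulso and Roudi, 2021). Our main result concerns the other three.

**Theorem 1.** *Let $\rho$ be a non-Gaussian prior satisfying (H). Every function on $\{0,1\}^N$ has finite cost, and the following hold with constants $C,\kappa>0$ depending only on $\rho$.*

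*(a) If $\rho$ is generic, every function of height $R$ costs at most $2NR$ nodes, whatever its amplitude. Every symmetric function costs at most $(N+1)^2-4$ nodes.*

*(b) If $\rho$ is almost polynomial, every function $f$ of height $R$ costs at most $CR^C(1+\|f\|)$ nodes. For $N>\deg\pi$, the function $\beta\chi$ costs at least $|\beta|/\sup|K-\pi|$ nodes, and no fixed number of hidden nodes gives a universal approximator.*

*(c) If $\rho$ is Gamma-like, every RBM distribution $Q$ with $M\ge1$ hidden nodes and arbitrary parameters satisfies*
$$
\mathrm{KL}(P_\theta\|Q)\ \ge\ \mathrm{KL}(P_\theta\|P_0)-CMe^{-\kappa N},\qquad 0\le\theta\le1. \tag{2}
$$
*Moreover, for large $N$, $\mathrm{TV}(P_1,Q)\le1/20$ requires $M\ge e^{\kappa\sqrt N}$.*

Under (H), a single model therefore decides efficiency. If $\chi$ has polynomial cost, so does every function of polynomial height and amplitude. Otherwise the cost of $\chi$ is at least exponential.

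### 2.2 Two properties of the cumulant generating function

The first property turns a bound on one second difference of $K$ into smoothness.

**Lemma 1.** *Suppose that $\delta>0$, $t\pm\delta\in D$ and $K(t+\delta)-2K(t)+K(t-\delta)\le A$. Then $\delta^2K''(t)\le2e^A$. For every $s\ge1$, the Taylor polynomial of $K$ at $t$ of degree $s$ has error at most $2^{-s}$ within distance $e^{-A}\delta/8$ of $t$.*

*Proof.* Let $z$ have the law $e^{tz-K(t)}\rho(dz)$ and put $Y=z-K'(t)$. Then
$$
\log\mathbb E\,e^{uY}=K(t+u)-K(t)-uK'(t). \tag{3}
$$
The values of (3) at $u=\pm\delta$ are non-negative and their sum is at most $A$. Hence $\mathbb E\cosh(\delta Y)\le e^A$, which gives the bound on $K''(t)=\mathbb EY^2$.

For complex $u$ with $|u|\le e^{-A}\delta/4$, convexity of the exponential gives
$$
|\mathbb E\,e^{uY}-1|\le\tfrac14e^{-A}\,\mathbb E\big(e^{\delta|Y|}-1\big)\le\tfrac12 .
$$
So (3) extends analytically to this disc with modulus less than $1$. By Cauchy's estimates, the Taylor remainder on the disc of half the radius is at most $\sum_{j>s}2^{-j}$. ∎

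The second property gives the first assertion of Theorem 1. Its proof removes interactions from the highest order downwards, as Younes (1996) did for binary nodes.

**Lemma 2.** *Let $\rho$ be non-Gaussian. For each $k$ there is $C_k$ such that every $f:\{0,1\}^k\to\mathbb R$ costs at most $C_k(1+\|f\|)$ nodes, with weights and hidden biases bounded by $C_k$.*

*Proof.* For $2\le s\le k$, choose $c\in D$ with $K^{(s)}(c)\neq0$. For a small fixed $h>0$, consider the nodes
$$
K\big(c+h(u\sigma_1+\sigma_2+\dots+\sigma_s)\big),\qquad u\in[-1,1].
$$
The coefficient of $\sigma_1\cdots\sigma_s$ is continuous and odd in $u$, and equals $h^sK^{(s)}(c)+o(h^s)$ at $u=1$. It therefore takes every value in an interval around zero.

Consequently a monomial of degree $s$ with coefficient $\lambda$ can be removed from $f$ by subtracting $O(1+|\lambda|)$ such nodes. This changes only monomials of lower degree, each by $O(1+|\lambda|)$. Removing the monomials in order of decreasing degree leaves an affine function after fewer than $2^k$ steps. ∎

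## 3 The cost of interactions in each class

### 3.1 Generic priors and an exact construction

Fix $n\ge1$. Whenever $c+ht\in D$ for $t=0,\dots,n-1$, put
$$
x(c,h)=\big(K(c+ht)\big)_{t=0}^{n-1}\in\mathbb R^n .
$$
We call a vector $x(c',h)-x(c,h)$ an *increment*. Increments appear when the bias of a node is switched by one visible variable:
$$
K\big(c+ht+(c'-c)v_k\big)=K(c+ht)+v_k\big[K(c'+ht)-K(c+ht)\big]. \tag{4}
$$
Unlike nodes, increments come with both signs. We first show that they are unbounded in every direction, and then that few of them add up to any vector.

**Lemma 3.** *If $\rho$ is generic, no non-zero linear functional on $\mathbb R^n$ is bounded on the increments.*

*Proof.* Suppose that $\nu\ne0$ is bounded on the increments. Let $\{t_0,\dots,t_{m-1}\}$ be its support and let $F(c,h)=\sum_t\nu_tK(c+ht)$. Apply to $F$, at the point $(y,0)$, the $m$ difference operators with steps
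$$
(\delta,0)\qquad\text{and}\qquad \frac{\delta}{t_0-t_j}\,(-t_j,\,1),\quad 1\le j<m .
$$
Each step increases $c+ht_0$ by $\delta$, and the step labelled $j$ leaves $c+ht_j$ unchanged. The result is therefore $\nu_{t_0}\Delta_\delta^mK(y)$, where $\Delta_\delta$ is the forward difference.

The result is also a signed sum of $2^{m-1}$ values of $\nu$ on increments. All the arguments $c+ht$ involved lie within $n^2|\delta|$ of $y$. Hence there is a constant $A$ such that
$$
|\Delta^m_\delta K(y)|\le A\qquad\text{whenever } n^2|\delta|<r(y). \tag{5}
$$

We use the following theorem of Whitney (1957). If all $m$-th differences of a continuous function inside a compact interval are bounded by $A$, then on that interval the function is within $W_mA$ of a polynomial of degree less than $m$. The constant $W_m$ depends only on $m$.

Suppose first that $D=\mathbb R$. The polynomials obtained on the intervals $[-j,j]$ are uniformly bounded on $[-1,1]$, so a subsequence converges to a polynomial $\pi$. Then $K-\pi$ is bounded, and $\rho$ is Gaussian or almost polynomial. This is a contradiction.

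Suppose next that $D\neq\mathbb R$, and choose a finite endpoint. After translating and possibly reflecting the argument of $K$, it is the left endpoint and equals $0$. Let $y_0$ be the midpoint of $D$ if $D$ is bounded, and let $y_0=1$ otherwise. Choose $q>1$ with $q^2-1<n^{-2}$ and set
$$
I_j=[q^{j-2}y_0,\ q^jy_0].
$$
Here $j$ runs over the integers $j\le0$ if $D$ is bounded, and over all integers otherwise.

On these intervals $r(y)=y$, so (5) applies to all differences inside $I_j$. Thus $K$ is within $W_mA$ of a polynomial $\sum_{i<m}\pi_{j,i}\,y^i$ on $I_j$. Consecutive polynomials differ by $O(1)$ on $[q^{j-1}y_0,q^jy_0]$. Rescaling this interval to a fixed one gives
$$
|\pi_{j+1,i}-\pi_{j,i}|=O(q^{-ij}). \tag{6}
$$
Summing (6) shows that $\pi_{j,i}=O(q^{-ij})$ for $i\ge1$ and $j\le0$.

If $D$ is a half-line, (6) also shows that, as $j\to+\infty$, $\pi_{j,0}=O(j)$ and $\pi_{j,i}=\lambda_i+O(q^{-ij})$ for $i\ge1$ and some constants $\lambda_i$. Hence
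$$
K(y)=\sum_{1\le i<m}\lambda_iy^i+O(\log y)\qquad(y\to\infty). \tag{7}
$$
Condition (H) forces $\lambda_i=0$ for $i\ge2$.

In either case $\pi_{j,i}=O(q^{-ij})$ for all $i\ge2$ and all $j$ considered. So $K$ is within $O(1)$ of an affine function on each $I_j$, uniformly in $j$.

For $y$ near $0$, and for all $y>0$ if $D$ is a half-line, the three points $y$ and $y\pm(1-q^{-1/2})y$ lie in a common $I_j$. Lemma 1 then gives $y^2K''(y)=O(1)$. If $D$ is bounded, the same argument applies at the other endpoint, and $K''$ is continuous in between. Thus $\rho$ is Gamma-like, again a contradiction. ∎

**Lemma 4.** *If $\rho$ is generic, every vector in $\mathbb R^n$ is a sum of $2n+1$ increments.*

*Proof.* The set of increments is symmetric about the origin. By Lemma 3 it lies in no half-space, so its convex hull is $\mathbb R^n$. By Carathéodory's theorem, any given vector can be written as
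$$
\sum_{j=0}^n\theta_jy_j,\qquad \theta_j\in[0,1],\qquad y_j=x(c_j',h_j)-x(c_j,h_j).
$$
It remains to remove the fractional coefficients.

Call $x(e',h_j)-x(e,h_j)$ a *piece* if $e$ and $e'$ lie in the closed interval with ends $c_j$ and $c'_j$. The set $\Sigma$ of sums of $2n+1$ pieces is compact and contains $0$. We claim that
$$
y\in\Sigma,\quad \epsilon\in\{0,1\}^{n+1}\quad\Longrightarrow\quad \tfrac12\Big(y+\sum_j\epsilon_jy_j\Big)\in\Sigma. \tag{8}
$$

The vector in brackets is a sum of $3n+2$ pieces, some possibly zero. Each piece is the integral over $u\in[0,1]$ of the derivative of $x(e+u(e'-e),h_j)$. Placing these unit intervals end to end writes the vector as the integral of an $\mathbb R^n$-valued function over $[0,3n+2]$.

The theorem of Hobby and Rice (1965) states that, given $n$ integrable functions on an interval, one can make at most $n$ cuts and divide the resulting subintervals into two groups on which each function has equal integrals. These cuts turn our $3n+2$ pieces into at most $4n+2$ pieces, in two groups with equal sums. One group has at most $2n+1$ pieces, which proves (8).

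Starting from $0$ and applying (8) to binary digits, from the least significant to the most significant, we obtain $\sum_j\theta_jy_j\in\Sigma$ for all dyadic $\theta_j\in[0,1)$. Since $\Sigma$ is closed, this holds for all $\theta_j\in[0,1]$. ∎

*Proof of Theorem 1(a).* Let $f=g(a\cdot v)$, and number the variables so that the non-zero entries of $a$ are $a_1,\dots,a_k$. Then $k\le\min(N,R)$. If $k\le1$, the function is affine.

Otherwise, let $t$ be the form $\sum_{i<k}a_iv_i$ minus its minimum. It takes values in $\{0,\dots,n-1\}$, where $n=1+\sum_{i<k}|a_i|\le R$, and we can write
$$
f=g_0(t)+v_k\,g_1(t).
$$
By Lemma 4, $g_1$ is a sum of $2n+1$ increments. Subtracting the corresponding nodes (4) from $f$ leaves a function of $t$ alone, to which the same step applies.

The number of nodes used in a step does not depend on the amplitude of the remainder. The total is therefore at most $(k-1)(2R+1)\le2NR$. For a symmetric function $n=k$ at each step, and the total is $\sum_{k=2}^N(2k+1)=(N+1)^2-4$. ∎

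### 3.2 Polynomial growth and bounded parameters

The construction above controls the number of nodes but not their weights. A different construction controls both when $K$ grows polynomially. This covers all almost polynomial priors, and all priors with tails $\rho(|z|>y)=O(e^{-y^{1+\delta}})$ for some $\delta>0$, including Step and ReLU.

**Theorem 2.** *Let $\rho$ be non-Gaussian, with $D=\mathbb R$ and $|K(t)|=O((1+|t|)^d)$ for some integer $d\ge1$. There is a constant $C$ such that every $f$ of height $R$ is represented exactly by at most $CR^C(1+\|f\|)$ nodes. The weights and hidden biases can be bounded by $CR^C$, and the visible biases by $CR^C(1+\|f\|)$.*

*Proof.* We write $\mathrm{poly}$ for any quantity of the form $CR^C$ with $C$ depending only on $\rho$. By convexity, $K'$ grows polynomially. So does $K''$, by Lemma 1 with $A=1$ and $\delta^{-1}=1+K'(t+1)-K'(t-1)$.

Take $n=R+1$. Let $\Pi\subseteq\mathbb R^n$ consist of the polynomials in $t$ of degree at most $d+1$, and give $V=\mathbb R^n/\Pi$ the quotient of the maximum norm. We regard $x(c,h)$ as an element of $V$. The functionals of norm one on $V$ are the vectors $\nu$ that annihilate $\Pi$ and have $\|\nu\|_1=1$. For these put $F_\nu(c,h)=\sum_t\nu_tK(c+ht)$. All estimates below are uniform in $\nu$. If $V=0$, only Step 5 is needed.

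*Step 1: $F_\nu$ is not uniformly small.* Since $K$ is not a polynomial, its Fourier transform, as a tempered distribution, is not supported at the origin. So there is a Schwartz function $\phi$ with $\int K\phi=1$ whose Fourier transform vanishes on some interval $[-\omega,\omega]$, $\omega>0$. Choose a Schwartz function $G$ with $\int G=1$ and $\widehat G$ supported in $[-\omega,\omega]$.

For an integer $j\ne0$, the function $y\mapsto\int\phi(y-hj)G(h)\,dh$ has Fourier transform $\widehat\phi(\xi)\widehat G(j\xi)=0$. Therefore $\iint K(c+hj)\phi(c)G(h)\,dc\,dh$ equals $1$ for $j=0$ and $0$ for all other integers. It follows that
$$
\nu_k=\iint F_\nu(c-hk,h)\,\phi(c)\,G(h)\,dc\,dh. \tag{9}
$$

Choose $k$ with $|\nu_k|\ge1/n$. We have $|F_\nu(c-hk,h)|=O(R^d(1+|c|+|h|)^d)$, and $\phi$ and $G$ decay rapidly. For a suitable constant $C_1$, the region $\max(|c|,|h|)>C_1R$ thus contributes at most $1/(2n)$ to (9).

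Hence $|F_\nu(c_0,h_0)|\ge1/\mathrm{poly}$ at some point with $c_0=O(R^2)$ and $h_0=O(R)$. The bound on $K'$ then gives
$$
\int_{c_0-1}^{c_0+1}|F_\nu(c,h_0)|\,dc\ge\tau,\qquad \tau=1/\mathrm{poly}. \tag{10}
$$

*Step 2: $F_\nu$ takes a positive value that is not too small.* Fix a smooth function $0\le\Gamma\le1$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. For $L\ge\max(2|c_0|+2,\ R|h_0|)$,
$$
\int F_\nu(c,h_0)\,\Gamma(c/L)\,dc=\int K(y)\sum_t\nu_t\,\Gamma\Big(\frac{y-h_0t}{L}\Big)\,dy. \tag{11}
$$
The inner sum vanishes for $|y|>2L$. It is $O((R|h_0|/L)^{d+2})$ by Taylor's theorem, because $\nu$ annihilates $\Pi$. So (11) is $O(R^{2d+4}/L)$.

Fix $L=\mathrm{poly}$ so that (11) has modulus at most $\tau/2$. By (10), the positive part of the integrand on the left has integral at least $\tau/4$. Thus
$$
\max_{[-L,L]^2}F_\nu\ \ge\ \eta,\qquad \eta=\tau/(8L). \tag{12}
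$$
Let $X\subset V$ be the image of $[-L,L]^2$ under $x$. Since (12) holds for every $\nu$, the convex hull of $X$ contains the ball of radius $\eta$ about $0$. The set $X$ itself lies in a ball of radius $\Lambda=\mathrm{poly}$ about $0$.

*Step 3: a short sum of nodes covers a ball.* Applying (12) to $\nu$ and $-\nu$ shows that some partial derivative of $F_\nu$ has modulus at least $\eta/(2L)$ somewhere on the square.

Let $n'=\dim V$. Among the vectors $\partial_cx$ and $\partial_hx$ at points of the square, choose $\xi_1,\dots,\xi_{n'}$ with the largest absolute determinant. By Cramer's rule, all the other such vectors have coordinates in $[-1,1]$ in this basis. Hence $\sum_j|\nu(\xi_j)|\ge\eta/(2L)$ for every $\nu$. By duality, the map $Tu=\sum_ju_j\xi_j$ from $(\mathbb R^{n'},\|\cdot\|_\infty)$ to $V$ satisfies $\|T^{-1}\|\le2L/\eta$.

Let $\xi_j$ be the derivative at the point $p_j$ in the coordinate direction $e_j$, and set $\Phi(u)=\sum_jx(p_j+u_je_j)$. The bound on $K''$ gives
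$$
\Phi(u)=\Phi(0)+Tu+E(u),\qquad \|E(u)\|\le\mathrm{poly}\cdot\|u\|_\infty^2\quad\text{for }\|u\|_\infty\le1.
$$
There is therefore $\zeta=1/\mathrm{poly}$ such that, for $\|e\|\le\zeta$, the map $u\mapsto T^{-1}(e-E(u))$ sends a cube $\|u\|_\infty\le1/\mathrm{poly}$ into itself. Brouwer's theorem gives a solution of $\Phi(u)=\Phi(0)+e$ with $\|u\|_\infty\le1$.

*Step 4: rounding.* Let $g\in V$ and $m=\lceil(n+1)\Lambda/\zeta\rceil$. By Step 2 and Carathéodory's theorem,
$$
g-m\Phi(0)=\sum_{i=0}^n\lambda_ix_i,\qquad x_i\in X,\quad\lambda_i\ge0,\quad\sum_i\lambda_i\le\mathrm{poly}\cdot(1+\|g\|).
$$
The fractional parts of the $\lambda_i$ contribute a vector of norm at most $m\zeta$. Step 3 absorbs it, so that
$$
g=\sum_i\lfloor\lambda_i\rfloor x_i+m\Phi(u)
$$
for some $u$. Thus $g$ is a sum of at most $\mathrm{poly}\cdot(1+\|g\|)$ vectors $x(c,h)$ with $|c|,|h|\le L+1$.

*Step 5: the polynomial remainder.* Write $f=g(t)$, where $t\in\{0,\dots,R\}$ is $a\cdot v$ minus its minimum and $g$ is zero at values that $t$ does not take. By Step 4, $f$ is a sum of nodes $K(c+ht)$ and a polynomial in $t$ of degree at most $d+1$.

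This polynomial depends on at most $R$ spins, so it has $\mathrm{poly}$ monomials in them. Its amplitude, and hence each coefficient, is at most $\mathrm{poly}\cdot(1+\|f\|)$. Lemma 2, with $k\le d+1$, represents each monomial within the stated bounds. The affine function left at the end also has amplitude at most $\mathrm{poly}\cdot(1+\|f\|)$, which bounds the visible biases. ∎

*Proof of Theorem 1(b).* The upper bound is a case of Theorem 2. For the lower bound, note that $\deg\pi\ge2$, since a bounded convex function on $\mathbb R$ is constant. If $N>\deg\pi$, the parity is orthogonal to affine functions and to each $\pi(w\cdot v+c)$. Every RBM distribution $Q$ with $M$ nodes therefore satisfies
$$
\Big|2^{-N}\sum_v\chi(v)\log Q(v)\Big|\le M\sup|K-\pi| .
$$
This inequality passes to strictly positive limits of such distributions. For $Q\propto e^{\beta\chi}$ its left side is $|\beta|$. ∎

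### 3.3 Gamma-like priors and low order interaction models

A Gamma-like node is strongly non-linear only near the boundary of $D$, and its input cannot cross that boundary at any visible state. We show that this makes it a low order interaction model on almost every subcube.

Suppose that $r^2K''\le A$. The second difference of $K$ at $t$ with step $r(t)/2$ is then at most $A$. Put $\eta=e^{-A}/16$. By Lemma 1, for all $t\in D$ and $s\ge1$,
$$
K\text{ is within }2^{-s}\text{ of a polynomial of degree at most }s\text{ on }[t-\eta r(t),\,t+\eta r(t)]. \tag{13}
$$
Let $\alpha=\eta/8$. Choose a random subcube by independently leaving each variable free with probability $\alpha$, and otherwise fixing it to a uniformly random value.

**Lemma 5.** *For any node and any $s\ge1$, with probability $1-O(e^{-2\alpha^2s})$ the restriction of the node to the subcube is uniformly within $2^{-s}$ of a polynomial of degree at most $2s$. The implied constant depends only on $\alpha$.*

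*Proof.* After complementing and reordering variables, we may assume that $w_1\ge\dots\ge w_N\ge0$. Let $S_0$ and $S_1$ be the sets of indices fixed to $0$ and to $1$. Let $S$ be the set of free indices larger than $s$, and write $[j]=\{1,\dots,j\}$.

By Hoeffding's inequality, for each $j$ the three bounds
$$
|S\cap[j]|\le2\alpha j,\qquad|S_0\cap[j]|\ge j/4,\qquad|S_1\cap[j]|\ge j/4
$$
hold together with probability at least $1-3e^{-2\alpha^2j}$. With the stated probability they hold for all $s<j\le N$. Since $S\cap[s]$ is empty, we then have $|S\cap[j]|\le\eta|S_e\cap[j]|$ for all $j$ and $e=0,1$. Summation by parts gives
$$
\sum_{i\in S}w_i\le\eta\min\Big(\sum_{i\in S_0}w_i,\ \sum_{i\in S_1}w_i\Big). \tag{14}
$$

Assign any values to the free variables in $[s]$, and let $t$ be the input when the variables in $S$ are zero. Both $t+\sum_{S_0}w_i$ and $t-\sum_{S_1}w_i$ are inputs at vertices of the full cube, so they lie in $D$. The minimum in (14) is therefore at most $r(t)$.

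As the variables in $S$ vary, the input stays within $\eta r(t)$ of $t$, and (13) applies. Interpolating over the free variables in $[s]$ adds at most $s$ to the degree. ∎

*Proof of Theorem 1(c).* Put $h=\log(2^NQ)$. Call the subcube *good* if it has dimension at least $\alpha N/2$ and the conclusion of Lemma 5 holds for all $M$ nodes. Then
$$
\Pr[\text{not good}]\le e^{-\alpha^2N/2}+O(Me^{-2\alpha^2s}). \tag{15}
$$
On a good subcube, $h$ is within $M2^{-s}$ of a polynomial of degree at most $2s$.

Write $\langle\cdot\rangle$ for the uniform average over the subcube, and $\mathbb E$ for the expectation over its choice. A uniform point of the random subcube is uniform on the whole cube, so
$$
\mathbb E\langle e^h\rangle=1,\qquad \mathrm{KL}(P_\theta\|P_0)-\mathrm{KL}(P_\theta\|Q)=\mathbb E\langle(1+\theta\chi)h\rangle .
$$

To prove (2), take $s=\lfloor\alpha N/5\rfloor$. We may assume that $s\ge1$, since $\mathrm{KL}(P_\theta\|P_0)\le\log2$ and $C$ can be increased. On a good subcube, $\chi$ is orthogonal to polynomials of degree at most $2s$. Hence
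$$
\langle(1+\theta\chi)h\rangle\le\langle h\rangle+M2^{-s}\le\langle e^h\rangle-1+M2^{-s}.
$$
On any subcube $\langle(1+\theta\chi)h\rangle\le\langle e^h\rangle$, because $yh\le e^h$ for $0\le y\le2$. Taking expectations bounds the difference of the divergences by $\Pr[\text{not good}]+M2^{-s}$, and (2) follows from (15).

For the second assertion, suppose that $\mathrm{TV}(P_1,Q)\le1/20$. By Markov's inequality, $|e^h-1-\chi|\le1/2$ on at least four fifths of the cube. At those points $\chi h\ge\log(3/2)$.

Aspnes et al. (1994) proved that a polynomial of degree at most $d<k$ in $k$ spins fails to have the sign of their product at no fewer than $\sum_{i\le(k-d-1)/2}\binom ki$ points. For $d\geq1$ this is a fraction at least $\frac12-O(d/\sqrt k)$.

Take $s=\lfloor\gamma\sqrt N\rfloor$, with $\gamma>0$ so small that this fraction is at least $2/5$ for $d=2s$ and $k\ge\alpha N/2$. Suppose that $M<e^{\kappa\sqrt N}$, with $\kappa$ small and $N$ large. Then $M2^{-s}<\log(3/2)$, and the subcube is good with probability greater than $1/2$. So $\chi h<\log(3/2)$ on more than one fifth of the cube, a contradiction. ∎

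## 4 Replacing one activation function by another

### 4.1 Machines with bounded weights and activities

Consider a distribution
$$
P(v)\propto\exp\Big[b\cdot v+\sum_{\mu=1}^Mg_\mu(w_\mu\cdot v)\Big],\qquad\|w_\mu\|_1\le W, \tag{16}
$$
where each $g_\mu$ is $L$-Lipschitz on the interval spanned by its inputs and $L,W,M\ge1$. This includes every RBM with such weights and with mean hidden activities bounded by $L$, even if each hidden node has its own potential. It also includes energies computed by feedforward networks with one hidden layer of Lipschitz units.

**Corollary 3.** *Let $P$ be as in (16), let $0<\varepsilon<1$, and let $\rho$ be generic or almost polynomial. There is an RBM distribution $Q$ with prior $\rho$ and $\|\log P-\log Q\|\le\varepsilon$ whose number of hidden nodes is polynomial in $NMLW/\varepsilon$.*

*If $\rho$ is generic, $4N^2M^2LW/\varepsilon$ nodes suffice. If $\rho$ satisfies the assumptions of Theorem 2, one can instead keep the number of nodes and all parameters polynomial in $NMLW/\varepsilon$ and $\|b\|_\infty$.*

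*Proof.* Extend each $g_\mu$ to an $L$-Lipschitz function on $\mathbb R$ and subtract $g_\mu(0)$. Round each weight towards zero to a multiple of $\varepsilon/(2NML)$. This changes the exponent by at most $\varepsilon/2$, and hence $\log P$ by at most $\varepsilon$. Each term now has height $\lfloor2NMLW/\varepsilon\rfloor$ and amplitude at most $LW$. Apply Theorem 1(a) or Theorem 2 to each term. ∎

When $K$ grows polynomially, polynomially bounded parameters give polynomially bounded mean activities. So the sequences of distributions that can be approximated with polynomial size, polynomial parameters and any prescribed inverse polynomial error in log-probability are *the same for all non-Gaussian priors with $D=\mathbb R$ and polynomially growing $K$*.

### 4.2 Step and ReLU machines with arbitrary weights

Rounding the weights is too costly when they are exponentially large. For the most common activation functions, the dependence on the weights can be removed, because Theorem 1(a) does not depend on amplitudes.

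Call a prior *asymptotically linear* if its cumulant generating function $\widetilde K$ is finite everywhere and
$$
\widetilde K'(t)=\alpha_\pm t+\beta_\pm+O(1/|t|)\qquad(t\to\pm\infty).
$$
The Linear, Step and ReLU priors have this property.

**Theorem 4.** *Let $P$ be the distribution of an RBM with an asymptotically linear prior, $M\ge1$ hidden nodes and arbitrary real parameters. For every generic prior $\rho$ and $0<\varepsilon<1$, there is an RBM distribution $Q$ with prior $\rho$, at most $C(NM/\varepsilon)^{C_0}$ hidden nodes and $\mathrm{TV}(P,Q)\le\varepsilon$. Here $C_0$ is absolute and $C$ depends only on the prior of $P$.*

*Proof.* In this proof, "polynomial" refers to $NM/\varepsilon$. A threshold function is the indicator of a half-space, restricted to the cube.

*Step 1: reduction to threshold functions.* Write $\widetilde K=q+\psi$, where $q(t)=\alpha_\pm t^2/2+\beta_\pm t$ for $\pm t\ge0$. Since $|\psi'(t)|=O(1/(1+|t|))$ for $t\ne0$, the function $\psi$ is Lipschitz in the variable $\operatorname{sign}(t)\log(1+|t|)$.

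Let $\ell(v)=w\cdot v+c$ be the input to a node. The function $q(\ell)$ is a linear combination of $O(N^2)$ products of $1$, $v_i$ or $v_iv_k$ with $\mathbf 1[\pm\ell>0]$. Each product is a threshold function. For example, $v_iv_k\mathbf 1[\ell>0]=\mathbf 1[\ell>\Lambda(2-v_i-v_k)]$ for large $\Lambda$.

To treat $\psi(\ell)$, list the vertices in order of increasing $|\ell|$. Select a vertex $v$ whenever $(1,v)$ is linearly independent of the vectors already selected. This selects $N+1$ vertices.

For any vertex $v$, let $u$ be the last vertex selected no later than $v$. The vector $(1,v)$ is a combination of the vectors selected up to $u$, with coefficients of modulus at most $(N+1)!$ by Cramer's rule. Therefore
$$
|\ell(u)|\le|\ell(v)|\le(N+2)!\,|\ell(u)|.
$$
The values of $\log(1+|\ell|)$ thus lie in $N+1$ intervals of length $\log (N+2)!$. It follows that, for $0<\delta<1$, $\psi(\ell)$ is within $\delta$ of a step function of $\ell$ with $O(N^3/\delta)$ steps.

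Taking $\delta=\varepsilon/(8M)$ for each node, we find a linear combination $f$ of polynomially many threshold functions with $\|\log P-f\|\le\varepsilon/8$. The distribution $P^f\propto e^f$ satisfies $\mathrm{TV}(P,P^f)\le\varepsilon/4$.

*Step 2: reduction to equations.* Every threshold function of $N$ variables is a sum of $N^{O(1)}$ indicators $\mathbf 1[m(v)=0]$ with $m$ affine (Hansen and Podolskii, 2010). Each such indicator has a realisation with integer coefficients of size $2^{O(N\log N)}$ (Babai et al., 2010). Hence
$$
f(v)=\sum_{j=1}^J\lambda_j\mathbf 1[m_j(v)=0],\qquad|m_j(v)|\le2^B,
$$
where the $m_j$ have integer coefficients, $J$ and $B$ are polynomial, and the $\lambda_j$ are arbitrary reals.

*Step 3: reduction modulo a prime.* Call $v$ *bad* for a prime $p$ if $p$ divides some non-zero $m_j(v)$. Each state is bad for at most $JB$ primes. Among the first $\lceil2JB/\varepsilon\rceil$ primes there is therefore one whose bad states have $P^f$-probability at most $\varepsilon/2$. This prime $p$ is polynomially bounded. Put
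$$
f_\Lambda(v)=\sum_{j=1}^J\big(\lambda_j-\Lambda\,m_j(v)^2\big)\,\mathbf 1[\,p\mid m_j(v)\,]. \tag{17}
$$
If $v$ is not bad, then $f_\Lambda(v)=f(v)$. If $v$ is bad, then $f_\Lambda(v)\to-\infty$ as $\Lambda\to\infty$. So $Q\propto e^{f_\Lambda}$ tends to $P^f$ conditioned on the states that are not bad, and $\mathrm{TV}(P,Q)\le\varepsilon$ for large $\Lambda$.

Finally, $\mathbf 1[p\mid m_j]$ is a function of $a\cdot v$ for integers $0\le a_i<p$. Its product with $v_iv_k$ is a function of $3a\cdot v+v_i+v_k$. Expanding the squares in (17) thus writes $f_\Lambda$ as a sum of $O(JN^2)$ functions of height $3Np+2$. By Theorem 1(a), each costs at most $2N(3Np+2)$ nodes, however large $\Lambda$ and the $\lambda_j$ are. ∎

In particular, with unrestricted weights and error measured in total variation, Step and ReLU machines are polynomially equivalent in size. Every generic activation function is at least as efficient as they are, up to a polynomial.

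### 4.3 The Exponential activation function

The Exponential activation function, with $K(t)=e^t-1$, is generic. It also shows that two of the restrictions above are needed.

First, total variation in Theorem 4 cannot be replaced by the uniform error in log-probability. Let $N=2n$, and let $X,Y\in\{0,\dots,2^n-1\}$ be the integers encoded by the two halves of $v$. Let $P$ be given by one Step node with input $\Lambda(X-Y)$.

Taking a first difference of $\log P$ in both $X$ and $Y$ gives a square matrix of size $2^n-1$. It equals $-\Lambda I$ up to entries bounded independently of $\Lambda$. The same operation annihilates affine functions and turns each Exponential node into a matrix of rank at most one. For large $\Lambda$, an Exponential machine with $\|\log P-\log Q\|\le1$ therefore needs at least $2^{N/2}-1$ nodes.

Second, without the growth assumption of Theorem 2 the mean activities cannot always be kept polynomial. The coefficient of $\chi$ in $e^{w\cdot v+c}$ has modulus
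$$
2^{-N}e^c\prod_i|1-e^{w_i}|\le2^{-N}\max_ve^{w\cdot v+c}.
$$
For $N\ge2$, an Exponential machine represents $\beta\chi$ with $O(N^2)$ nodes, but the largest mean activities of its nodes must add up to at least $|\beta|2^N$.

## 5 Summary

Under condition (H), the cumulant generating function of the hidden prior places an RBM in one of four classes. Gaussian machines are pairwise. Gamma-like machines are universal, yet on a pure $N$-body model their gain in log-likelihood over the uniform distribution is exponentially small per node. Almost polynomial and generic machines represent exactly, at polynomial cost, all functions of polynomial height and amplitude. In the generic class the cost does not depend on the amplitude.

The last two classes can simulate any RBM with polynomially bounded weights and mean activities. The generic class can also simulate Step and ReLU machines with arbitrary weights in total variation.

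For non-negative hidden variables, such as firing rates or spike counts, the criterion is particularly simple. The prior is generic unless $D\neq\mathbb R$ and $r^2K''$ is bounded, in which case the exponential lower bound holds.

## 6 Discussion

The closest earlier results on efficiency concern binary hidden nodes. Martens et al. (2013) represented symmetric functions with $O(N^2)$ such nodes and related RBMs to threshold networks. Gu et al. (2019) reduced the count for symmetric functions to $O(N)$. Reinhart and De les Coves (2026) describe what binary RBMs represent efficiently through sums of small ridge functions, and study how this changes with depth and with the order of the couplings. Our bounds do not improve the count for symmetric functions with binary nodes. They identify, under (H), all the hidden priors for which such polynomial bounds hold.

For general priors, Theorem 1 refines the dichotomy of Bulso and Roudi (2021). Di Sarra and Roudi (2026) found that, among four common activation functions in ensembles with Gaussian weights, strong higher order interactions are rare except in the Exponential case. That concerns typical parameters, whereas our results concern the best possible ones.

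Several of our tools have antecedents. The elimination in Lemma 2 was developed further for binary nodes by Montúfar and Rauh (2017). The difference operators in Lemma 3 are those of the classical proof of the Darmois–Skitovich theorem. The repeated halving in Lemma 4 is in the spirit of Stromquist and Woodall (1985), and random restrictions go back to Furst et al. (1984). The count of scales in Theorem 4 resembles a lemma of Goemans reported by Radzik (1998). Chen (2018) reduced exact threshold gates modulo a random prime, with one-sided error, in a structure lemma for threshold circuits. Equation (17) adapts that idea to probability distributions.

Some questions remain open. We do not classify the priors that violate (H). The condition enters only through (7), so the exceptional priors have one exponential tail and, at the other end, a $K$ within $O(\log|t|)$ of a polynomial of degree at least two. The sum of a Gaussian and an independent Gamma variable is an example. We also do not know whether Exponential machines can be superpolynomially smaller than Step machines in total variation. Finally, our constructions establish the existence of parameters and say nothing about whether training finds them.

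## Appendix: Common activation functions and their classes

### A.1 Step, ReLU and Exponential activation functions

Every non-negative prior with $D=\mathbb R$ is generic. Indeed, $K(t)=O(|t|)$ as $t\to-\infty$, so a polynomial $\pi$ at bounded distance from $K$ would be affine. Then $K-\pi$ would be bounded and strictly convex on $\mathbb R$, which is impossible. This applies to
$$
K^{\rm Step}(t)=\log\frac{1+e^t}{2},\qquad K^{\rm ReLU}(t)=\frac{t^2}{2}+\log\Big(1+\operatorname{erf}\frac{t}{\sqrt2}\Big),\qquad K^{\rm Exp}(t)=e^t-1 .
$$

The mean activity of a Step node is $\mathbf 1[t>0]+O(e^{-|t|})$. That of a ReLU node is $t+O(e^{-t^2/2})$ for $t>0$. For $t<0$ it lies between $0$ and $1/|t|$, because the conditional density is an exponential density of mean $1/|t|$ multiplied by a decreasing function. Both priors are therefore asymptotically linear.

### A.2 Priors with exponential tails

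The following three priors are Gamma-like.

- For the Gamma prior of shape $k$, $K(t)=-k\log(1-t)$ and $r^2K''=k$.
- For the Laplace prior, $K(t)=-\log(1-t^2)$ and $r^2K''\le2$.
- For the geometric prior with ratio $a$, $K(t)=\log\frac{1-a}{1-ae^t}$ and $K''=1/(4\sinh^2(r/2))\le r^{-2}$.

An exponential tail alone does not make a prior inefficient. The inverse Gaussian prior has $K(t)=1-\sqrt{1-2t}$ on $D=(-\infty,\frac12)$. Here $r^2K''=2^{-3/2}r^{1/2}$ is unbounded, so the prior is generic.

### A.3 Mixtures of Gaussians

An equal mixture of centred Gaussians with variances $1$ and $2$ has
$$
K(t)=t^2+\log\frac{1+e^{-t^2/2}}{2}.
$$
The second term is bounded and not constant, so this prior is almost polynomial. By Theorem 1(b), no fixed number of such nodes approximates all distributions, even on three visible variables.
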